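# Learning Below the Decoding Threshold: Provable Phase Transitions for POMDPs with Multiple Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a partially observable Markov decision process (POMDP) can take exponentially many episodes, even when its $S$ latent states emit distributions that are $\alpha$ apart. Polynomially many episodes are known to suffice if every visited state is observed $k\approx\sqrt O/\alpha^2$ times, where $O$ is the number of possible observations. We determine how large $k$ must be, and the answer does not involve $O$. For small $\alpha$ and $S\ge1/\alpha$, learning is polynomial if and only if $k=\Omega(\log S/\alpha^2)$. Below this threshold the cost rises gradually. It is $S^{\widetilde\Theta(L)}$ with $L=\log S/(\alpha^2k)$, where the tilde hides a factor of $\log^2L$. At a second threshold $k\approx\log S/\alpha$, which we locate up to a factor of $\log(1/\alpha)$, the cost becomes exponential in the horizon. The main tool is a dimension-free lower bound on signed mixtures of product distributions, proved by continuing the sample size to complex values.

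## 1 Introduction

In a POMDP, an agent acts on noisy observations of a hidden state. Without further structure, finding a good policy requires a number of episodes exponential in the horizon (Krishnamurthy et al., 2016). The standard remedy is to assume that the emission distributions of the latent states are linearly independent with a margin (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022). This is much stronger than assuming that different states look different. For example, it fails whenever there are more states than observations.

Guo et al. (2024) proposed to strengthen the feedback instead. During training, the learner receives $k$ independent observations of every visited state, as when a simulator is reloaded or several sensors are available. The final policy still acts on one observation per step. They showed that emissions that are pairwise $\alpha$ apart in $\ell_1$ then suffice for polynomial sample complexity, provided $k$ is of order $\sqrt O/\alpha^2$ up to logarithms. Their arguments take $k$ large enough to recognize the state from its observations. It remained open how many observations are necessary, and whether learning is possible when there are too few to recognize the state.

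We answer both questions. The sample complexity is governed by the ratio
$$
L=\frac{\log S}{\alpha^2k}. \tag{1.1}
$$
If $L$ is a small constant, the state can be decoded. If $L$ is large, $k$ observations may carry only about a $1/L$ fraction of the $\log S$ nats needed to name the state. We show that learning is still possible, at a price of $S^{CL}$, and that this exponent is optimal up to a factor of $\log^2L$.

**Our Contribution.** (i) We give an algorithm that uses $S^{C(1+L)}$ times polynomially many episodes whenever $k\ge C\log S/\alpha$. Compared with the previous requirement on $k$, this removes $O$ and lowers $1/\alpha^2$ to $1/\alpha$. (ii) We prove nearly matching lower bounds, which identify the polynomial threshold $k\asymp\log S/\alpha^2$. (iii) We prove that the $k$-th tensor powers of any $S$ separated distributions are linearly independent with margin $S^{-C(1+L)}$, over the same range of $k$ as in (i).

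**Related Works.** The closest work is Guo et al. (2024), from which we take the feedback model and the separation assumption. They also proved that well-conditioned tensor powers of the emissions imply polynomial sample complexity. Our Proposition 3.1 is a version of that implication, with a short proof included for completeness. It uses observable operators (Jaeger, 2000) and the telescoping argument of Jin et al. (2020) and Liu et al. (2022). What is new here is the nearly exact worst-case conditioning and its consequences. Lee et al. (2023) study stronger feedback, in which the state itself is revealed after the episode.

Without separation, the $k$-th tensor powers of $S$ distinct distributions are linearly independent once $k\ge S-1$, and identifying an $S$-component mixture requires groups of $2S-1$ samples in the worst case (Rabani et al., 2014; Vandermeulen and Scott, 2019). For spherical Gaussians, Regev and Vijayaraghavan (2017) showed that separation of order $\sqrt{\log S}$ is the threshold for polynomial sample complexity. Our hard instances follow their idea of matching moments by a counting argument in logarithmic dimension. We place these instances in the standard combination lock (Krishnamurthy et al., 2016).

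Complex analysis was used to bound noisy linear inverses in population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017). Lovett and Zhang (2015) and De et al. (2016) obtained bounds that depend on sparsity and not on dimension, for bit-flip noise on the hypercube. Extrapolation in the sample size goes back to Good and Toulmin (1956). Our emissions have no algebraic structure, so we construct a random analytic function whose argument is the inverse sample size.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The vector $e_s$ is a standard basis vector, and $\|\cdot\|_{1\to1}$ is the operator norm on $\ell_1$. The law of $k$ independent draws from $P$ is $P^{\otimes k}$. We set $\mathbb H=\{w\in\mathbb C:\operatorname{Re}w>0\}$ and use principal branches throughout. The letters $c,C$ denote positive absolute constants that may change between statements. We always take $S\ge2$ and $\alpha,\varepsilon,\delta\in(0,1]$.

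## 2 Learning POMDPs via Tensor Embedding

We first describe the feedback model. We then define the quantity that controls its sample complexity and present the algorithm.

### 2.1 Multiple Observations in POMDPs

A POMDP $\theta$ has horizon $H$, at most $S$ states at each step, $A$ actions and $O$ observations. The first state is $s_1\sim\mu$. At step $h$, the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$ and earns a known reward $r_h(o_h)\in[0,1]$. It then takes an action $a_h$, and the state moves to $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

A policy $\pi$ chooses $a_h$ from $(o_1,a_1,\dots,o_h)$. We write $\mathbb P^\pi_\theta$ for the law of the observations and actions. A policy is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of the best over all policies.

After each training episode, the learner receives $k-1$ further independent draws from $\mathbb O_h(\cdot\mid s_h)$ for every $h$.

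**Assumption 2.1 (Distinguishability).** For every step $h$ and all states $s\ne s'$, we have $\|\mathbb O_h(\cdot\mid s)-\mathbb O_h(\cdot\mid s')\|_1\ge\alpha$.

Let $\Theta$ be the class of POMDPs that satisfy Assumption 2.1. Let $T^*(\varepsilon,\delta)$ be the least number of episodes with which some learner, on every member of $\Theta$, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.

### 2.2 Tensor Embedding

Under this feedback, a state with emission $P$ appears to the learner as $P^{\otimes k}$. A distribution over states appears as the corresponding average of tensor powers. The worst-case conditioning of this embedding is
$$
\rho_k(S,\alpha)=\inf\Big\|\sum_sv_sP_s^{\otimes k}\Big\|_1. \tag{2.1}
$$
The infimum runs over all finite alphabets, all families of at most $S$ distributions that are pairwise at least $\alpha$ apart in $\ell_1$, and all real vectors with $\|v\|_1=1$.

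For $k\ge8\alpha^{-2}\log(4S)$, classical testing bounds control (2.1). By the Bhattacharyya bound, a given wrong state is at least as likely as the true state with probability at most $e^{-k\alpha^2/8}$. Maximum likelihood therefore errs with probability at most $1/4$, which gives $\rho_k\ge1/2$. This argument needs a decoder, and for large $L$ none need exist.

### 2.3 Model Elimination

Let $k\ge3$ and $\ell=\lfloor(k-1)/2\rfloor$. For convenience, we append a step $H+1$ with one state and one observation.

An *experiment* $\mathsf e=(\pi,h,a)$ follows $\pi$ for $h-1$ steps and plays $a$ at step $h$. It records $(X,Y,o_h,X')$. Here $X$ and $Y$ are disjoint groups of $\ell$ extra observations of $s_h$, and $X'$ is a group of $\ell$ observations of $s_{h+1}$. We write $\mathbb P^{\mathsf e}_\theta$ for the law of this record.

**Algorithm 1 (Model Elimination).**

1. **Input:** $\varepsilon$, $\delta$, and a number $0<\rho\le\rho_\ell(S,\alpha)$. Set
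$$\eta=\frac{\varepsilon\rho^2}{24S^2H^2A},\qquad t_{\max}=1+\Big\lceil SH\log_2\frac{\rho}{2\eta}\Big\rceil,$$
and choose $n$ as in (B.1). Let $\mathcal C=\Theta$, and let $\pi_1$ be arbitrary.
2. **For** $t=1,\dots,t_{\max}$:
   - For each $h\in[H]$ and each action $a$, run $\mathsf e=(\pi_t,h,a)$ for $n$ episodes and form the minimum distance estimate $\widehat{\mathbb P}^{\mathsf e}$ of §B.1. Delete from $\mathcal C$ every $\theta$ with $\|\mathbb P_\theta^{\mathsf e}-\widehat{\mathbb P}^{\mathsf e}\|_1>\eta$.
   - If some $\theta,\theta'\in\mathcal C$ and some $\pi$ satisfy $\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_1>\varepsilon/H$, set $\pi_{t+1}=\pi$. Otherwise stop.
3. **Output:** an optimal policy of any model in $\mathcal C$, or any policy if $\mathcal C$ is empty.

## 3 Main Results

We first reduce learning to the conditioning (2.1).

**Proposition 3.1 (From Conditioning to Learning).** Under Assumption 2.1, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses at most
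$$
\frac{CA^3H^6S^6(S+O)}{\varepsilon^2\rho^4}\log^2\frac{SAOHk}{\varepsilon\delta\rho}
$$
episodes.

*Proof.* The argument is given in §B.1. ∎

It remains to bound $\rho_k$. The next theorem is our main technical result.

**Theorem 3.2 (Conditioning of Tensor Powers).** There is an absolute constant $C$ such that $k\ge C\log S/\alpha$ implies
$$
\rho_k(S,\alpha)\ge S^{-C(1+L)}.
$$

*Proof.* The argument is given in §B.2. ∎

Theorem 3.2 holds on any measurable space. Indeed, one can pass to the finite partition generated by the sets that witness the pairwise distances. This preserves the separation and cannot increase the norm in (2.1).

For example, $N(m,I)$ is the law of a sufficient statistic for $k$ draws from $N(m/\sqrt k,I)$. If $S$ centers are pairwise at least $\lambda$ apart, we may take $\alpha=\lambda/(2\sqrt k)$ with $k$ large. In every dimension, this gives
$$
\Big\|\sum_sv_sN(m_s,I)\Big\|_1\ge S^{-C(1+4\lambda^{-2}\log S)}\|v\|_1.
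$$

Both the exponent and the range of $k$ in Theorem 3.2 are nearly optimal.

**Theorem 3.3 (Nearly Dependent Tensor Powers).** Let $\alpha\le1/16$ and $S\ge1/\alpha$. In each case below, there are at most $S$ distributions on at most $2\log S$ letters, pairwise at least $\alpha$ apart, and a vector $v$ with $\|v\|_1=1$ and $\sum_sv_s=0$, with the stated property.

(i) If $k\le\log S/(64\alpha\log(1/\alpha))$, then $\sum_sv_sP_s^{\otimes k}=0$.

(ii) If $L\ge C$, then $\|\sum_sv_sP_s^{\otimes k}\|_1\le S^{-cL/\log^2L}$.

*Proof.* The argument is given in §B.3. ∎

These results combine to bound the sample complexity from both sides.

**Theorem 3.4 (Sample Complexity with $k$ Observations).** If $k\ge C\log S/\alpha$, then
$$
T^*(\varepsilon,\delta)\le S^{C(1+L)}\cdot\frac{A^3H^6O}{\varepsilon^2}\log^2\frac{AOHk}{\varepsilon\delta}. \tag{3.1}
$$
Conversely, let $\alpha\le1/16$, $S\ge1/\alpha$, $O\ge4\log S$ and $A,H\ge2$. If $L\ge C$, then
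$$
T^*(\tfrac12,\tfrac12)\ge\frac18\min\Big\{\frac{S^{cL/\log^2L}}H,\ A^{H-1}\Big\}-1. \tag{3.2}
$$
If $k\le\log S/(64\alpha\log(1/\alpha))$, then
$$
T^*(\tfrac12,\tfrac12)\ge\frac{A^{H-1}}8-1. \tag{3.3}
$$
Both lower bounds hold even if all $k$ observations arrive before the action is chosen.

*Proof.* The argument is given in §B.4. ∎

**Phase Transition.** Consider a sequence of triples $(S,\alpha,k)$ with $\alpha\to0$ and $S\ge1/\alpha$. Theorem 3.4 yields three regimes.

1. If $k=\Omega(\log S/\alpha^2)$, with any positive implied constant, then $L$ is bounded and eventually $k\ge C\log S/\alpha$. After discarding surplus observations, (3.1) is polynomial in $S,A,O,H,1/\varepsilon$ and $\log(1/\delta)$.
2. If $C\log S/\alpha\le k=o(\log S/\alpha^2)$, the dependence on the horizon is still polynomial. For long horizons, the exponent of $S$ lies between $cL/\log^2L$ and $CL$.
3. If $k\le\log S/(64\alpha\log(1/\alpha))$, the sample complexity is exponential in the horizon, as it is with a single observation.

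Whenever $L$ is unbounded, (3.2) with $A=2$, $H=S$ and $O=\lceil4\log S\rceil$ is superpolynomial along a subsequence. Hence learning is polynomial along the sequence if and only if $k=\Omega(\log S/\alpha^2)$.

## 4 Limitation and Future Work

The polynomial threshold is determined up to constants, but two logarithmic gaps remain. They are a factor of $\log^2L$ in the intermediate exponent and a factor of $\log(1/\alpha)$ in the second threshold. Our lower bounds assume $S\ge1/\alpha$, and with far fewer states the thresholds can be smaller. The results are statistical. Algorithm 1 is not computationally efficient, and we have not optimized its polynomial factors. It is open whether the trade-off can be attained in comparable time given a planning oracle.

## A Standard Tools

**Poisson processes** (Kingman, 1993). Let $\{z_i\}$ be a Poisson process with intensity $\nu$. If $f\ge0$ and $\int|f-1|\,d\nu<\infty$, then
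$$
\mathbb E\prod_if(z_i)=\exp\int(f-1)\,d\nu. \tag{A.1}
$$
Keeping each point $z$ independently with probability $p(z)$ gives a Poisson process with intensity $p\,d\nu$.

**Subharmonic functions** (Ransford, 1995, Chapter 2). If $V$ is holomorphic and $b>0$, then $\log\max\{|V|,b\}$ is subharmonic. A subharmonic function on an open set is nonpositive if its upper limit is nonpositive at every boundary point, including infinity.

**Minimum distance estimation** (Devroye and Lugosi, 2001, Chapter 6). Let $\mathcal N$ be a finite class of distributions, and let $P_n$ be the empirical law of $n$ independent draws from $P$. The minimum distance estimate satisfies
$$
\|\widehat P-P\|_1\le3\min_{Q\in\mathcal N}\|Q-P\|_1+4\max_B|P_n(B)-P(B)|, \tag{A.2}
$$
where $B$ ranges over the sets $\{Q>Q'\}$ with $Q,Q'\in\mathcal N$.

## B Proof of Main Results

### B.1 Proof of Proposition 3.1

**Estimation.** The law of an experiment is determined by the distribution of $s_h$, the emissions at steps $h$ and $h+1$, and one transition matrix. These probability vectors have at most $2S(S+O)$ entries in total. Changing each vector by at most $b$ in $\ell_1$ changes the law by at most $(3\ell+3)b\le3kb$. The possible laws therefore have an $\eta/6$-net $\mathcal N$ with $\log|\mathcal N|\le2S(S+O)\log(54k/\eta)$. We use the minimum distance estimate over $\mathcal N$, with
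$$
n=\Big\lceil\frac{32}{\eta^2}\log\frac{2|\mathcal N|^2t_{\max}HA}{\delta}\Big\rceil. \tag{B.1}
$$
By (A.2), Hoeffding's inequality and a union bound, all estimates are within $\eta$ of the truth with probability at least $1-\delta$. We work on this event. The true model, marked by $*$, then stays in $\mathcal C$. Every $\theta\in\mathcal C$ satisfies $\|\mathbb P_\theta^{\mathsf e}-\mathbb P_*^{\mathsf e}\|_1\le2\eta$ on all completed experiments.

**One-step error.** Fix $\theta\in\mathcal C$. Let $\mathbf O_h^\theta$ be the matrix with columns $\mathbb O^\theta_h(\cdot\mid s)^{\otimes\ell}$. Each functional $\mathbf O_h^\theta v\mapsto v_s$ has norm at most $1/\rho$. Extending these functionals by the Hahn–Banach theorem gives a left inverse $G_h$ with $\|G_h\|_{1\to1}\le\Lambda:=S/\rho$.

Let $B_h^\theta(o,a)$ be the matrix with $(s',s)$ entry $\mathbb T_h^\theta(s'\mid s,a)\,\mathbb O_h^\theta(o\mid s)$. It satisfies $\sum_o\|B^\theta_h(o,a)x\|_1\le\|x\|_1$ for all $x$. Define
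$$
M_h=G_h\mathbf O_h^*,\qquad E_h(o,a)=M_{h+1}B_h^*(o,a)-B_h^\theta(o,a)M_h,\qquad \mathrm{err}_h(s)=\sum_{o,a}\|E_h(o,a)e_s\|_1.
$$
Then $M_{H+1}=1$ and $\mathrm{err}_h(s)\le2A\Lambda$.

Fix a completed experiment $\mathsf e=(\pi_i,h,a)$. For a signed measure $Q$ on records, let $Q_{X,o}$ be its $(X,o,X')$ marginal, viewed as a vector indexed by $X'$. Let $Q_X$ be its $(X,Y)$ marginal, viewed as a vector indexed by $Y$. Define the linear map
$$
\Psi(Q)(X,o)=G_{h+1}Q_{X,o}-B_h^\theta(o,a)G_hQ_X.
$$
It satisfies $\|\Psi(Q)\|_1\le2\Lambda\|Q\|_1$. Let $d_h^\pi$ be the true distribution of $s_h$ under $\pi$. The four parts of a record are independent given $s_h$, so
$$
\Psi(\mathbb P_\theta^{\mathsf e})=0,\qquad\Psi(\mathbb P_*^{\mathsf e})(X,o)=\sum_sd_h^{\pi_i}(s)\,\mathbf O_h^*(X\mid s)\,E_h(o,a)e_s.
$$
Apply $\|\mathbf O_h^*v\|_1\ge\rho\|v\|_1$ for each $o$ and each coordinate, and sum over $a$. This gives
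$$
\sum_sd_h^{\pi_i}(s)\,\mathrm{err}_h(s)\le\zeta:=4A\Lambda\eta/\rho.
$$
Put $\gamma=2\eta/\rho$ and $c_h(s)=\max\{\gamma,\max_id_h^{\pi_i}(s)\}$, where $i$ ranges over the completed rounds. Since $2A\Lambda=\zeta/\gamma$, we obtain
$$
\mathrm{err}_h(s)\le\zeta/c_h(s). \tag{B.2}
$$
Applying $G_1$ to the marginal of $X$ at step $1$ also gives $\|M_1\mu^*-\mu^\theta\|_1\le2\Lambda\eta\le\zeta$.

**Error propagation.** For a trajectory $\tau$, let $\pi(\tau)$ be the product of its action probabilities, and write $B_{j:i}=B_j(o_j,a_j)\cdots B_i(o_i,a_i)$. Then $\mathbb P^\pi_\theta(\tau)=\pi(\tau)B^\theta_{H:1}\mu^\theta$. Telescoping gives
$$
\mathbb P_*^\pi(\tau)-\mathbb P_\theta^\pi(\tau)=\pi(\tau)\Big[B^\theta_{H:1}(M_1\mu^*-\mu^\theta)+\sum_{h=1}^HB^\theta_{H:h+1}E_h(o_h,a_h)B^*_{h-1:1}\mu^*\Big].
$$
We take absolute values and sum over $\tau$. In the $h$-th term, the policy-weighted sum of $|B^\theta_{H:h+1}x|$ over all continuations is at most $\|x\|_1$. The probability of $a_h$ is at most one. The vectors $B^*_{h-1:1}\mu^*$ are nonnegative, and their policy-weighted sum over all histories is $d_h^\pi$. Together with (B.2), this yields
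$$
\|\mathbb P_*^\pi-\mathbb P_\theta^\pi\|_1\le\zeta+\zeta\sum_{h,s}\frac{d_h^\pi(s)}{c_h(s)}. \tag{B.3}
$$

**Termination.** If $d_h^\pi(s)\le2c_h(s)$ for all $(h,s)$, then (B.3) is at most $3SH\zeta=\varepsilon/(2H)$ for every $\theta\in\mathcal C$. The algorithm cannot select such a policy. Each selected policy therefore more than doubles some $c_h(s)\in[\gamma,1]$, and the algorithm stops within $t_{\max}$ rounds.

When it stops, every model in $\mathcal C$ is within $\varepsilon/H$ of the truth in $\ell_1$ under every policy. Total rewards lie in $[0,H]$, so all policy values are accurate to $\varepsilon/2$. The output is thus $\varepsilon$-optimal. The number of episodes is at most $t_{\max}HAn$, which is the stated bound. ∎

### B.2 Proof of Theorem 3.2

Fix a family $\{P_t\}$ and a vector $v$ as in (2.1), and write
$$
\Delta_j=\Big\|\sum_tv_tP_t^{\otimes j}\Big\|_1,\qquad\bar\Delta=\Delta_k+2^{-k}.
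$$
By marginalization, $\Delta_0\le\Delta_1\le\dots\le1$.

Choose $s$ with $|v_s|\ge1/S$. On the support of $P_s$, define $g_t=P_t/P_s-1$. Then $g_t\ge-1$, $\mathbb E_{P_s}g_t\le0$ and $g_s=0$.

Let $\{\xi_i\}$ be a unit-rate Poisson process on $(0,\infty)$, with independent marks $x_i\sim P_s$. For $w\in\mathbb H$, define
$$
\phi(z)=\frac1{(1+z)^2},\qquad Z_t(w)=\prod_i\big(1+\phi(w\xi_i)\,g_t(x_i)\big),\qquad V(w)=\sum_tv_tZ_t(w).
$$
On $\mathbb H$ we have $|\phi(z)|\le1/(1+|z|^2)$. Each $g_t$ is bounded, and $\sum_i(1+b\xi_i^2)^{-1}$ has finite mean for every $b>0$. The products therefore converge locally uniformly almost surely, and $V$ is holomorphic on $\mathbb H$.

For real $w$, the function $V$ behaves like a signed mixture of likelihood ratios based on $1/w$ samples. The first lemma makes this precise.

**Lemma B.1 (Small Sample Sizes).** For real $w\ge8/k$, we have $\mathbb E|V(w)|\le\bar\Delta$.

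*Proof.* The argument is given in §C.1. ∎

The second lemma controls complex $w$, with no dependence on the alphabet or on the size of the likelihood ratios.

**Lemma B.2 (Fractional Moments).** For $w\in\mathbb H$ and $q=\operatorname{Re}w/(200|w|)$, we have $\mathbb E|Z_t(w)|^q\le1$. For real $w>0$ and $t\ne s$, we have $\mathbb EZ_t(w)^{1/2}\le\exp(-\alpha^2/(144w))$.

*Proof.* The argument is given in §C.2. ∎

The third lemma carries an upper bound from small sample sizes to a large one.

**Lemma B.3 (Propagation of Smallness).** Let $u$ be continuous and subharmonic on $\mathbb H$, and let $K,\beta>0$ and $R\ge1$. Suppose that $u(w)\le K|w|/\operatorname{Re}w$ on $\mathbb H$ and that $u\le-\beta$ on $[R,\infty)$. Then $u(1)\le6K-\beta/(4R)$.

*Proof.* The argument is given in §C.3. ∎

Set $w_0=\alpha^2/(432\log S)$. By Lemma B.2 and Markov's inequality, the event
$$
\mathcal E=\Big\{Z_t(w_0)\le\frac1{2S}\ \text{ for all }t\ne s\Big\}
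$$
fails with probability at most $S\sqrt{2S}\,S^{-3}\le1/2$. Since $Z_s=1$ and every $Z_t(w_0)$ is nonnegative, $|V(w_0)|\ge1/(2S)$ on $\mathcal E$. Define
$$
u(w)=\mathbb E\big[\log\max\{|V(w)|,\bar\Delta\}\ \big|\ \mathcal E\big].
$$
With $q$ as in Lemma B.2,
$$
\mathbb E|V(w)|^q\le\sum_t|v_t|^q\,\mathbb E|Z_t(w)|^q\le S. \tag{B.4}
$$
The integrand defining $u$ is continuous in $w$ and bounded below. By (B.4), it is uniformly integrable as $w$ ranges over a compact subset of $\mathbb H$. Hence $u$ is continuous. Fubini's theorem gives the sub-mean inequality, so $u$ is subharmonic.

We have three bounds on $u$:
$$
\begin{aligned}
u(w)&\le q^{-1}\log(2S+2)\le600\log S\cdot|w|/\operatorname{Re}w&&\text{for }w\in\mathbb H,\\
u(w)&\le\log(3\bar\Delta)&&\text{for real }w\ge8/k,\\
u(w_0)&\ge-\log(2S).
\end{aligned}
$$
The first two follow from Jensen's inequality and $\Pr(\mathcal E)\ge1/2$, using (B.4) and Lemma B.1 respectively. The third follows from the definition of $\mathcal E$.

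Suppose that $3\bar\Delta<1$. Apply Lemma B.3 to $w\mapsto u(w_0w)$, with
$$
K=600\log S,\qquad\beta=\log\frac1{3\bar\Delta},\qquad R=\max\Big\{1,\frac8{kw_0}\Big\}=\max\{1,3456L\}.
$$
We obtain $\beta\le4R\,(6K+\log(2S))$. Thus, for an absolute constant $C_1\ge2$,
$$
\Delta_k+2^{-k}\ge S^{-C_1(1+L)}. \tag{B.5}
$$
This inequality also holds when $3\bar\Delta\ge1$.

Finally, let $k\ge C\log S/\alpha$. Then $(1+L)\log S\le k/C+k/C^2$. For $C$ large enough, $2^{-k}$ is at most half of the right side of (B.5). Hence $\Delta_k\ge\frac12S^{-C_1(1+L)}\ge S^{-C(1+L)}$. ∎

### B.3 Proof of Theorem 3.3

**Construction.** Let $m$ be an integer with $1\le m\le1/(16\alpha)$, and set
$$
r=16m\alpha\le1,\qquad d=\Big\lfloor\frac{\log S}{\log(6m)}\Big\rfloor,\qquad D=md.
$$
Since $6m\le1/\alpha\le S$, we have $1\le d\le\log S$ and $d\ge\log S/(2\log(6m))$.

For $x\in[-r,r]^d$, define a distribution on $[d]\times\{\pm1\}$ by $P_x(j,\sigma)=(1+\sigma x_j)/(2d)$. Then $\|P_x-P_y\|_1=\|x-y\|_1/d$. An $\ell_1$ ball of radius $\alpha d$ has volume $(2\alpha d)^d/d!\le(2e\alpha)^d$. A maximal $\alpha d$-separated subset of the cube therefore has at least $(16m/e)^d$ points.

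The polynomials of degree at most $D$ in $d$ variables form a space of dimension
$$
\binom{D+d}d\le(2em)^d<(16m/e)^d<(6m)^d\le S.
$$
We may thus choose $\binom{D+d}d+1\le S$ separated points. There is a vector $v$ on these points with $\|v\|_1=1$ and $\sum_xv_xp(x)=0$ for every polynomial $p$ of degree at most $D$. In particular, $\sum_xv_x=0$.

By the Cauchy–Schwarz inequality under the uniform distribution,
$$
\Big\|\sum_xv_xP_x^{\otimes k}\Big\|_1^2\le\sum_{x,y}v_xv_y\Big(1+\frac{\langle x,y\rangle}d\Big)^k\le\sum_{j=D+1}^k\binom kjr^{2j}\le\sum_{j=D+1}^k\Big(\frac{ekr^2}j\Big)^j. \tag{B.6}
$$
The second inequality holds because the terms of degree at most $D$ vanish and $|\langle x,y\rangle|\le dr^2$. So the norm is zero if $k\le D$, and it is at most $2^{-D}$ if $11kr^2\le D$.

**Case (i).** Take $m=\lfloor1/(16\alpha)\rfloor\ge1/(32\alpha)$. Then $D\ge\log S/(64\alpha\log(1/\alpha))\ge k$.

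**Case (ii).** We may assume that case (i) does not apply, so $L<64\log(1/\alpha)/\alpha$. Since $z/\log z$ is increasing for $z\ge e$, this gives $L/\log L\le64/\alpha$.

Take $m=\lfloor L/(6000\log L)\rfloor$. For $L\ge C$, we have $1\le m\le1/(16\alpha)$ and $6m\le L$. Hence $d\ge\log S/(2\log L)$, and
$$
11kr^2=\frac{2816\,m^2\log S}L\le m\cdot\frac{2816\log S}{6000\log L}\le D.
$$
Moreover, $D\ge L\log S/(24000\log^2L)$. The claim follows from (B.6). ∎

### B.4 Proof of Theorem 3.4

**Upper bound.** For $k\ge3$ we have $\ell\ge k/4$. After enlarging $C$, Theorem 3.2 shows that $\rho=S^{-C(1+L)}$ is a valid input to Algorithm 1. Proposition 3.1 then gives (3.1).

**Lower bounds.** Take $\{P_x\}$ and $v$ from Theorem 3.3, and let $\Delta=\|\sum_xv_xP_x^{\otimes k}\|_1$. Write $v=(\nu_+-\nu_-)/2$, where $\nu_+$ and $\nu_-$ are probability vectors with disjoint supports. Call the points in these supports positive and negative states. The mixtures $Q_\pm=\sum_x\nu_\pm(x)P_x^{\otimes k}$ have total variation distance $\Delta$.

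For each code $a^*\in[A]^{H-1}$, define a POMDP as follows.

- The first state is drawn from $\nu_+$.
- From a positive state at step $h<H$, the action $a_h^*$ leads to a fresh draw from $\nu_+$. Every other transition leads to a fresh draw from $\nu_-$.
- State $x$ emits a draw from $P_x$ together with a bit. The bit is one exactly when $h=H$ and $x$ is positive. The reward equals the bit.

This model satisfies Assumption 2.1 and uses at most $4\log S$ observations. The value of a policy is the probability that it plays $a^*$, so the optimal value is one.

Run a learner for $T$ episodes, and then run its output policy for one more. Reveal all $k$ observations at each step, which can only help the learner. Compare this with a reference run in which every group of observations is drawn from $Q_-$ and every bit is zero. The law of the reference run does not depend on $a^*$.

In the real run, given the history, each group has law $Q_+$ or $Q_-$. While the two runs agree, we can therefore couple each step $h<H$ with failure probability at most $\Delta$. At step $H$, they can be kept equal unless the code has just been played. Averaging over a uniform code, the probability that the real run ever plays the code is at most
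$$
(T+1)\big(H\Delta+A^{1-H}\big).
$$
If the learner returns a $\frac12$-optimal policy with probability at least $\frac12$ for every code, this probability is at least $\frac14$. Hence $T+1\ge\frac18\min\{1/(H\Delta),A^{H-1}\}$. Cases (ii) and (i) of Theorem 3.3 give (3.2) and (3.3), respectively. ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma B.1

For real $w>0$, keep the point $(\xi_i,x_i)$ independently with probability $\phi(w\xi_i)\in(0,1)$. The number $J$ of kept points is Poisson with mean $\int_0^\infty\phi(w\xi)\,d\xi=1/w$. Given $J$, their marks are independent draws from $P_s$.

Since $1+\phi g_t=(1-\phi)+\phi P_t/P_s$, we have
$$
Z_t(w)=\mathbb E\Big[\prod_{i\text{ kept}}\frac{P_t(x_i)}{P_s(x_i)}\ \Big|\ \{(\xi_i,x_i)\}\Big].
$$
The passage to the infinite product is justified by dominated convergence, because the ratios are bounded and $J$ has all exponential moments. Jensen's inequality now gives
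$$
\mathbb E|V(w)|\le\mathbb E\Big|\sum_tv_t\prod_{i\text{ kept}}\frac{P_t(x_i)}{P_s(x_i)}\Big|\le\mathbb E\Delta_J\le\Delta_k+\Pr(J>k).
$$
For the middle inequality, condition on $J=j$. The expectation is then the sum defining $\Delta_j$, restricted to the support of $P_s^{\otimes j}$. If $1/w\le k/8$, then $\Pr(J>k)\le(k/8)^k/k!\le(e/8)^k\le2^{-k}$. ∎

### C.2 Proof of Lemma B.2

Let $\psi(y)=\min\{|y|,|y|^2\}$ for $y\in\mathbb C$. For $|b|\le1$, it satisfies $|b|^2\psi(y)\le\psi(by)\le|b|\psi(y)$. Throughout, $0<q\le1/2$.

**Two scalar inequalities.** First, for real $y\ge-1$,
$$
(1+y)^q-1\le q\big(y-\psi(y)/6\big). \tag{C.1}
$$
To see this, put $z=\sqrt{1+y}$. Concavity gives $z^{2q}-1\le2q(z-1)=q\,(y-(z-1)^2)$. Also,
$$(z-1)^2=\frac{y^2}{(z+1)^2}\ge\frac{y^2}{4+2y}\ge\frac{\psi(y)}6.$$

Second, for complex $y$ with $1+y\notin(-\infty,0]$,
$$
|1+y|^q-\operatorname{Re}\,(1+y)^q\le7q^2\psi(y). \tag{C.2}
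$$
With $\vartheta=\arg(1+y)$, the left side is $|1+y|^q(1-\cos q\vartheta)\le|1+y|^qq^2\vartheta^2/2$. If $|y|\le1$, we use $|\vartheta|\le\pi|y|/2$ and $|1+y|^q\le\sqrt2$. If $|y|\ge1$, we use $|\vartheta|\le\pi$ and $|1+y|^q\le\sqrt2\,|y|$. Both cases give (C.2), since $\pi^2/\sqrt2<7$.

**Rotating the contour.** Write $w=|w|e^{i\chi}$ with $|\chi|<\pi/2$. By (A.1) and a change of variables,
$$
\mathbb E|Z_t(w)|^q=\exp\Big(\frac{\mathbb E_{P_s}I(g_t)}{|w|}\Big),\qquad I(g)=\int_0^\infty\big(|1+\phi(e^{i\chi}\tau)g|^q-1\big)\,d\tau. \tag{C.3}
$$
The integrand is at most $|g|/(1+\tau^2)$ in absolute value, so (A.1) applies.

Fix a real number $g\ge-1$. For $z\in\mathbb H$, we have $|\phi(z)|<1$ and $\phi(z)\notin(-\infty,0]$. It follows that $1+\phi(z)g\notin(-\infty,0]$, by the first property if $g<0$ and by the second if $g\ge0$. Thus
$$F(z)=(1+\phi(z)g)^q-1$$
is holomorphic on $\mathbb H$. It is bounded, and it decays at least as fast as $|z|^{-2}$. Cauchy's theorem gives
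$$
\int_0^\infty F(e^{i\chi}\tau)\,d\tau=e^{-i\chi}\int_0^\infty F(\tau)\,d\tau. \tag{C.4}
$$
The integral on the right is real. Since $\int_0^\infty\phi=1$ and $\int_0^\infty\phi^2=1/3$, inequality (C.1) gives
$$
\int_0^\infty F(\tau)\,d\tau\le q\big(g-\psi(g)/18\big). \tag{C.5}
$$
We take real parts in (C.4), and use (C.2) with $\int_0^\infty|\phi(e^{i\chi}\tau)|\,d\tau\le\pi/2$. This yields
$$
I(g)\le q\cos\chi\,\big(g-\psi(g)/18\big)+11q^2\psi(g).
$$
For $q=\cos\chi/200$, the right side is at most $qg\cos\chi$, because $11/200<1/18$. Since $\mathbb E_{P_s}g_t\le0$, the first claim follows from (C.3).

**Real arguments.** Take $\chi=0$ and $q=1/2$. Then $I(g)=\int_0^\infty F$, so (C.5) applies directly. Let $p=-\mathbb E_{P_s}g_t\ge0$, which is the mass of $P_t$ outside the support of $P_s$.

We have $|g|\le\alpha/2+2\psi(g)/\alpha$ for every real $g$. For $t\ne s$, it follows that
$$
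\alpha\le\|P_t-P_s\|_1=\mathbb E_{P_s}|g_t|+p\le\frac\alpha2+\frac2\alpha\,\mathbb E_{P_s}\psi(g_t)+p.
$$
Hence $\mathbb E_{P_s}\psi(g_t)+18p\ge\alpha^2/4$. By (C.5), $\mathbb E_{P_s}I(g_t)\le-\alpha^2/144$. The second claim follows from (C.3). ∎

### C.3 Proof of Lemma B.3

The claim is immediate if $R=1$, so let $R>1$. On $\mathbb H\setminus[R,\infty)$, define the harmonic function
$$
\omega(w)=\frac2\pi\operatorname{Re}\arcsin(w/R).
$$
Write $w/R=\sin(x+iy)$ with $|x|<\pi/2$. Then $\operatorname{Re}w/R=\sin x\cosh y$, so $x>0$ and $2x/\pi\le\sin x\le\operatorname{Re}w/R$. Therefore
$$
0\le\omega(w)\le\min\{1,\operatorname{Re}w/R\},\qquad\omega(1)\ge\frac2{\pi R}.
$$

Consider the open set
$$
\Omega=\big\{w:\operatorname{Re}w>|w|^{1/2}/4\big\}\setminus[R,\infty).
$$
It contains $1$. Its closure lies in $\{\operatorname{Re}w\ge1/16\}$, and $u(w)\le4K|w|^{1/2}$ on this closure. The function
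$$
U(w)=u(w)+\beta\,\omega(w)-\sqrt2\Big(4K+\frac\beta{4R}\Big)\operatorname{Re}\big(w^{1/2}\big)
$$
is subharmonic on $\Omega$. Since $\sqrt2\operatorname{Re}(w^{1/2})\ge|w|^{1/2}$ on $\mathbb H$,
$$
U(w)\le\beta\Big(\omega(w)-\frac{|w|^{1/2}}{4R}\Big). \tag{C.6}
$$
The upper limit of $U$ is nonpositive on each part of the boundary of $\Omega$.

- On the curve $\operatorname{Re}w=|w|^{1/2}/4$, this follows from (C.6) and $\omega\le\operatorname{Re}w/R$.
- At infinity, it follows from (C.6) and $\omega\le1$.
- On the ray $[R,\infty)$, it follows from the continuity of $u$, the bound $u\le-\beta$, and $\omega\le1$.

The maximum principle gives $U(1)\le0$. Hence
$$
u(1)\le4\sqrt2\,K-\Big(\frac2\pi-\frac{\sqrt2}4\Big)\frac\beta R\le6K-\frac\beta{4R}.\qquad∎
$$
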